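# LOCAL A POSTERIORI ERROR ESTIMATION FOR CONVEX VARIATIONAL PROBLEMS: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the convex integrands for which the energy error of a finite element solution is equivalent to a sum of local indicators. The problems considered are scalar Dirichlet problems

$$\inf_w \int_\Omega \big(g(\nabla w)-fw\big)\,dx,\qquad \Omega\subset\mathbb R^d,\quad d\ge2,$$

where $g:\mathbb R^d\to\mathbb R$ is convex and superlinear. The equivalence is required for conforming Galerkin solutions, uniformly over the data and over shape-regular meshes. For linear elements and piecewise constant $f$, such indicators exist if and only if $\nabla g$ is quasiconformal. In that case the duality majorant with a locally equilibrated flux provides them. For arbitrary bounded $f$, or for smooth $f$, and Lagrange elements of any fixed degree, they exist if and only if $\nabla g$ is bi-Lipschitz. In particular, for the $p$-Laplacian with $p\ne2$, no local estimator is equivalent to the energy error for all smooth loads.

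## 1. INTRODUCTION

This paper concerns a posteriori error control for the minimization of

$$(1.1)\qquad J(w)=\int_\Omega\big(g(\nabla w)-fw\big)\,dx$$

under a Dirichlet condition, where $g$ is convex and superlinear. Let $v$ be a Galerkin solution and $E=J(v)-\inf J$ its energy error. An estimator $\eta$ is expected to be reliable and efficient,

$$(1.2)\qquad C^{-1}E\le\eta\le CE,$$

and to be local,

$$(1.3)\qquad \eta=\sum_i\eta_i,\quad\text{each }\eta_i\text{ being determined by }f\text{ and }v\text{ on a small set.}$$

Repin [22] derived guaranteed error bounds for uniformly convex functionals from the duality gap. He also showed that estimators based on (A) residuals, (B) averaging and (C) equilibration are instances of one majorant. This gives reliability in great generality. It does not tell for which $g$ these estimators, or any others, can also be efficient.

Efficiency is known under structural assumptions. Diening and Kreuzer [11] proved it for a residual estimator, up to data oscillation, when $g(\xi)=\phi(|\xi|)$ and $t\phi''(t)$ is comparable with $\phi'(t)$. Optimal adaptive rates followed in [2]. Bartels and Kaltenbach [1] proved global efficiency of a duality gap for the $p$-Laplacian. Gazca-Orozco [13] bounded local gaps by the sum of the primal and dual errors. Kreuzer and Veeser [19] obtained an estimator for the Poisson equation that is equivalent to the error alone, with no added oscillation term. For nonlinear problems, dual norms of the residual can be localized [4], but in general they are not equivalent to a power of $E$. For degenerate problems a gap between reliable and efficient estimates has long been observed [7]. The closest negative result is due to Li [20], who proved that local estimators for linear interface problems cannot be robust in the coefficient contrast.

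We give necessary and sufficient conditions on $g$ for (1.2)–(1.3). The constant $C$ may depend on $g$, the polynomial degree and the shape regularity of the mesh, but not on the other data.

- **(I)** For linear elements and piecewise constant loads, (1.2)–(1.3) can be achieved if and only if $\nabla g$ is *quasiconformal*. The same condition is necessary and sufficient for efficiency of the duality majorant with lowest-order Raviart–Thomas fluxes (Theorem 3.1).
- **(II)** For all bounded loads, or all smooth loads, and elements of any fixed degree, (1.2)–(1.3) can be achieved if and only if $\nabla g$ is *bi-Lipschitz* (Theorem 3.2).

Thus, in setting (I), the duality method succeeds whenever any local method does. The necessity statements allow arbitrary indicators, on patches that may contain more and more elements as long as their diameters tend to zero. Both theorems are proved for families of integrands, so they also decide when local estimation can be robust with respect to the nonlinearity.

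Convex functions with quasiconformal gradient were studied by Kovalev and Maldonado [18], who called them *quasiuniformly convex*. Guarnotta and Mosconi [15] used them in regularity theory. Our sufficiency proof carries the shifted-function technique of [11] over to this class. The main new contribution is necessity.

Section 2 constructs the efficient majorant, and Section 3 proves (I) and (II). Examples are collected in Section 4. Section 5 treats residual and averaging estimators and proves optimal rates for an adaptive method driven by the majorant in setting (I).

## 2. EFFICIENT DUALITY ERROR ESTIMATES

**2.1. Preliminaries.** Let $d\ge2$. An *integrand* is a convex function $g:\mathbb R^d\to\mathbb R$ with $g(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. Its conjugate $g^*$ is finite. We put

$$\Gamma(a,q):=g(a)+g^*(q)-q\cdot a,\qquad \Delta(a,\xi):=g(a+\xi)+g(a-\xi)-2g(a).$$

Both functions are nonnegative and convex in their second argument.

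Let $\Omega$ be a bounded polyhedral Lipschitz domain and $\mathcal T$ a conforming simplicial mesh. We write $h_T=\operatorname{diam}T$ and $h=\max h_T$. The *shape constant* $\gamma$ bounds the ratio of $h_T$ to the inradius of $T$. The space $V^k$ consists of continuous piecewise polynomials of degree at most $k$, and $V_0^k$ is its subspace with zero boundary values.

For an element or a set of elements $\mathcal S$, let $\omega(\mathcal S)$ be the set of elements meeting it, and let $\omega^2,\omega^3$ be the iterates. For numbers $x_T$ we write $x(\mathcal S)=\sum_{T\in\mathcal S}x_T$.

**2.2. The primal problem and its majorant.** Let $f\in L^\infty(\Omega)$ and $u_0\in V^k$.

**Problem $\mathcal P$.** Minimize (1.1) over $u_0+W_0^{1,1}(\Omega)$.

A minimizer $u$ exists by the direct method. A *Galerkin solution* is any minimizer $v$ over $u_0+V_0^k$. We set

$$E=E(f,v):=J(v)-J(u),\qquad Q_f:=\{\sigma\in L^\infty(\Omega,\mathbb R^d)\mid \operatorname{div}\sigma+f=0\}.$$

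Integrating $g(\nabla u)\ge\sigma\cdot\nabla u-g^*(\sigma)$ gives the duality bound underlying [22]:

$$(2.1)\qquad E\le M(v,\sigma):=\int_\Omega\Gamma(\nabla v,\sigma)\,dx\qquad\forall\sigma\in Q_f.$$

In the opposite direction,

$$(2.2)\qquad E\ge J(v)-J(v+w)\qquad\forall w\in W_0^{1,\infty}(\Omega).$$

**2.3. Quasiuniformly convex integrands.**

**Definition 1.** Let $K\ge1$. An integrand is *$K$-quasiuniformly convex* ($K$-q.u.c.) if, in the sense of distributions,

$$(2.3)\qquad \partial_e^2g\le K\,\partial_n^2g\qquad\text{for all unit vectors }e,n.$$

This condition compares the eigenvalues of the Hessian $g''$ at the same point. It allows $g''$ to vanish or to blow up.

**Lemma 2.1** (cf. [18]). *If $g$ is $K$-q.u.c., then $g\in C^1$, the map $A:=\nabla g$ is a homeomorphism of $\mathbb R^d$, and*

$$(2.4)\qquad (A(b)-A(a))\cdot(b-a)\ge K^{-1}|A(b)-A(a)|\,|b-a|,$$

$$(2.5)\qquad |b-a|\le t|c-a|\ \Longrightarrow\ |A(b)-A(a)|\le\theta(t)|A(c)-A(a)|.$$

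*Here $\theta$ is a homeomorphism of $[0,\infty)$ depending only on $d$ and $K$.*

*Proof.* Mollify $g$ at scale $\varepsilon$, add $\varepsilon|\xi|^2/2$, and let $A_\varepsilon$ be the gradient of the result. The Hessian is at least $\varepsilon I$. Its eigenvalue ratio is at most $K$, and the same holds for its averages over segments. Hence $A_\varepsilon$ satisfies (2.4) and is a quasiconformal diffeomorphism of $\mathbb R^d$.

Quasiconformal self-maps of $\mathbb R^d$ satisfy (2.5) with $\theta$ determined by $d$ and the dilatation [16, Chapter 11]. The maps $A_\varepsilon$ are locally uniformly bounded, so (2.5) makes them locally equicontinuous. Therefore $g\in C^1$, and both inequalities pass to the limit.

If $A(c)=A(a)$ for some $c\ne a$, then (2.5) makes $A$ constant, contrary to superlinearity. Superlinearity also makes $A$ surjective. A continuous bijection of $\mathbb R^d$ is a homeomorphism. □

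Property (2.5) implies that $A$ is quasiconformal. Conversely, a quasiconformal gradient lies in $W^{1,d}_{\rm loc}$ and has bounded eigenvalue ratio almost everywhere. Thus (2.3) holds for some $K$ exactly when $g\in C^1$ and $\nabla g$ is quasiconformal.

For the rest of this section $g$ is $K$-q.u.c. Constants, including those in $\lesssim$ and $\simeq$, depend only on $d,K,\gamma$. Define

$$G_a(\xi):=g(a+\xi)-g(a)-A(a)\cdot\xi,\qquad D(a,b):=|a-b|\,|A(a)-A(b)|,$$

$$\varphi_a(t):=\max_{|\xi|\le t}G_a(\xi),\qquad \psi_a(s):=\sup_{t\ge0}\big(st-\varphi_a(t)\big).$$

The last two functions are convex and increasing on $[0,\infty)$.

**Lemma 2.2.** *For all $a,b\in\mathbb R^d$ and $s,t,\lambda\ge0$,*

$$(2.6)\qquad \varphi_a(\lambda t)\lesssim\lambda\theta(\lambda)\varphi_a(t),\qquad \psi_a(2s)\lesssim\psi_a(s),$$

$$(2.7)\qquad G_a(b-a)\simeq\varphi_a(|b-a|)\simeq D(a,b)\simeq\Gamma(a,A(b))\simeq\psi_a(|A(b)-A(a)|),$$

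$$(2.8)\qquad \psi_a(s)\lesssim\psi_b(s)+D(a,b).$$

*Proof.* We have $G_a(\xi)=\int_0^1(A(a+t\xi)-A(a))\cdot\xi\,dt$. The expression under the integral lies between $0$ and $\theta(1)D(a,a+\xi)$. For $t\ge1/2$ it is at least $D(a,a+\xi)/(K\theta(2))$. Moreover, (2.5) gives

$$(2.9)\qquad D(a,b)\le\lambda\theta(\lambda)D(a,c)\qquad\text{if }|b-a|\le\lambda|c-a|.$$

This proves the first two equivalences in (2.7) and the first inequality in (2.6).

Fix $\lambda>0$ so small that $\varphi_a(\lambda t)\le\frac\lambda2\varphi_a(t)$. Conjugation yields $\psi_a(2s)\le\frac2\lambda\psi_a(s)$. The rest of (2.7) follows from the identities $\Gamma(a,A(b))=G_b(a-b)$ and $\Gamma(a,A(a)+\tau)=G_a^*(\tau)$.

Next, $D(a,c)\lesssim D(a,b)+D(b,c)$. Indeed, by symmetry we may assume $|a-b|\ge|b-c|$, and then (2.9) applies with $\lambda=2$. Choosing $c$ with $|A(c)-A(a)|=s$, we get

$$\psi_a(s)\lesssim D(a,b)+\psi_b\big(s+|A(a)-A(b)|\big)\lesssim D(a,b)+\psi_b(s).\qquad\square$$

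By (2.6) and (2.7), the functions of finite energy form a linear space. For such a function $w$ with zero trace, convexity permits differentiation of $J(u+tw)$ under the integral. This gives $\int A(\nabla u)\cdot\nabla w=\int fw$. Consequently $J(\tilde v)-J(u)=\int G_{\nabla u}(\nabla\tilde v-\nabla u)$ for every admissible Lipschitz function $\tilde v$. With

$$E_T:=\int_TG_{\nabla u}(\nabla v-\nabla u)\,dx\ge0$$

we therefore have $E=\sum_TE_T$. If $w\in W_0^{1,\infty}(\Omega)$ vanishes outside the elements of $\mathcal S$, then also

$$(2.10)\qquad J(v)-J(v+w)\le\sum_{T\in\mathcal S}E_T.$$

**2.4. A locally efficient majorant.** Let $k=1$ and let $v$ be the Galerkin solution. Write $a_T=\nabla v|_T$, $\varphi_T=\varphi_{a_T}$ and $\psi_T=\psi_{a_T}$, and let $f_T$ be the mean of $f$ on $T$. For an interior face $F=T\cap T'$ put $j_F=(A(a_T)-A(a_{T'}))\cdot n_T$, where $n_T$ is the outer normal of $T$. The residual

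$$\mathcal R(w):=\int_\Omega\big(fw-A(\nabla v)\cdot\nabla w\big)=\int_\Omega fw-\sum_Fj_F\int_Fw$$

vanishes on $V_0^1$. Since $a_T-a_{T'}$ is normal to $F$, (2.4) and (2.7) give

$$(2.11)\qquad |j_F|\simeq|A(a_T)-A(a_{T'})|,\qquad \psi_T(|j_F|)\simeq D(a_T,a_{T'})\simeq\psi_{T'}(|j_F|).$$

With the sum taken over the interior faces of $T$, define

$$r_T:=\int_T\psi_T(h_T|f|)+|T|\sum_{F\subset T}\psi_T(|j_F|),\qquad \operatorname{osc}_T:=\int_T\psi_T(h_T|f-f_T|).$$

Two elements with a common vertex are joined by a chain of face neighbours containing that vertex. The chain has bounded length. Hence (2.8) and (2.11) imply

$$(2.12)\qquad |T|\psi_T(s)+r(\omega(T))\simeq|T|\psi_{T'}(s)+r(\omega(T))\qquad\forall T'\in\omega(T),\ s\ge0.$$

We use the patchwise equilibration of [5, 10]. Let $\lambda_z$ be the hat function of a vertex $z$. Let $\tau_z$ be a lowest-order Raviart–Thomas field on each $T\ni z$, and zero elsewhere, whose outflows $q_{T,F}$ satisfy

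$$\sum_{F\subset T}q_{T,F}=-\int_Tf\lambda_z,\qquad q_{T,F}=0\quad(z\notin F),$$

$$q_{T,F}+q_{T',F}=-j_F|F|/d\qquad(z\in F=T\cap T').$$

This is a flow problem on a connected graph of bounded size. For interior $z$, its solvability condition is $\mathcal R(\lambda_z)=0$. For boundary $z$, an outflow through $\partial\Omega$ is free and no condition arises. We take the solution of least Euclidean norm. Comparison with a solution computed along a spanning tree bounds it by a constant times the data.

Further, let $\tau_T$ be Bogovskiĭ's solution of $\operatorname{div}\tau_T=f_T-f$ in $T$ with zero boundary values, extended by zero. It satisfies [12, Section III.3]

$$(2.13)\qquad |\tau_T(x)|\lesssim\int_T|f(y)-f_T|\,|x-y|^{1-d}\,dy.$$

The normal jumps of

$$(2.14)\qquad \sigma:=A(\nabla v)+\sum_z\tau_z+\sum_T\tau_T$$

cancel, and $\sigma\in Q_f$. Its restriction to $T$ depends only on $f$ and $v$ on $\omega(T)$. If $f$ is piecewise constant, then $\sigma$ lies in the lowest-order Raviart–Thomas space $RT_0$.

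**Theorem 2.1.** *Let $g$ be $K$-q.u.c., $k=1$ and $f\in L^\infty(\Omega)$. Put $M_T:=\int_T\Gamma(\nabla v,\sigma)$, with $\sigma$ given by (2.14). Then*

$$(2.15)\qquad E\le\sum_TM_T,\qquad M_T\lesssim r(\omega(T)),\qquad r_T\lesssim\sum_{T'\in\omega(T)}(E_{T'}+\operatorname{osc}_{T'}).$$

*Proof.* The first inequality is (2.1).

Put $s_T=h_T|T|^{-1}\int_T|f|+\sum_{F\subset T}|j_F|$. Jensen's inequality and (2.6) give $|T|\psi_T(s_T)\lesssim r_T$. On $T$ we have $|\sum_z\tau_z|\lesssim\max_{T'\in\omega(T)}s_{T'}$. By (2.12),

$$\int_T\psi_T\Big(\Big|\sum_z\tau_z\Big|\Big)\lesssim r(\omega(T)).$$

Since $\int_T|x-y|^{1-d}dy\simeq h_T$ for $x\in T$, Jensen's inequality in (2.13) gives

$$\int_T\psi_T(|\tau_T|)\lesssim\operatorname{osc}_T\lesssim r_T.$$

Together with (2.7), these bounds prove the second inequality.

For the third, take the usual element and face bubbles $b_T$ and $b_F$, supported in $T$ and in $T\cup T'$. We use only these supports and the properties

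$$(2.16)\qquad 0\le b\le1,\qquad|\nabla b|\lesssim h_T^{-1},\qquad\int_Tb_T\gtrsim|T|,\qquad\int_Fb_F\gtrsim|F|.$$

Let $\mathcal E(b):=\sup_{t\in\mathbb R}\big(J(v)-J(v+tb)\big)$, and note that

$$(2.17)\qquad J(v)-J(v+w)=\mathcal R(w)-\int_\Omega G_{\nabla v}(\nabla w).$$

Take $w=\pm th_Tb_T$ with $t\ge0$ and the sign of $f_T$. Young's inequality, applied to the term with $f-f_T$, gives

$$\mathcal E(b_T)+\operatorname{osc}_T\ge|T|\big(c\,t\,h_T|f_T|-C\varphi_T(t)\big).$$

Maximizing over $t$ and using (2.6), we obtain

$$(2.18)\qquad \int_T\psi_T(h_T|f|)\lesssim\mathcal E(b_T)+\operatorname{osc}_T.$$

Next take $w=-\operatorname{sign}(j_F)\,th_Tb_F$ with $t=\lambda|a_T-a_{T'}|$. By (2.11), the face term in $\mathcal R(w)$ is at least $c\lambda|T|D(a_T,a_{T'})$. For $S\in\{T,T'\}$ we have $\varphi_S(t)\lesssim\lambda\theta(\lambda)D(a_T,a_{T'})$. Young's inequality now yields

$$(2.19)\qquad \mathcal E(b_F)\ge\lambda\big(c-C\theta(\lambda)\big)|T|D(a_T,a_{T'})-C\sum_{S\in\{T,T'\}}\int_S\psi_S(h_S|f|).$$

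Fix $\lambda>0$ with $C\theta(\lambda)\le c/2$. Then (2.18), (2.19), (2.11) and (2.10) prove the third inequality. □

## 3. CHARACTERIZATION OF THE INTEGRANDS

**3.1. Local estimators.** Let $\mathcal G$ be a family of integrands on $\mathbb R^d$, possibly with only one member. An *estimator* assigns a real number $\eta(f,v)$ to each problem with $g\in\mathcal G$ and load in a specified class, and to each of its Galerkin solutions.

**Definition 2.** An estimator has *range* $\rho$ on $\mathcal T$ if it is a finite sum of real-valued terms, each depending on $(f,v)$ only through their restrictions to an open set of diameter at most $\rho$. The terms and the sets may depend arbitrarily on $g,\Omega,\mathcal T,u_0$.

The estimator is *local* if, for each $\gamma$, its range is bounded by a function of $h$ that tends to zero with $h$. It is *two-sided* if (1.2) holds with $C=C_*(\mathcal G,d,k,\gamma)$.

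The terms need not be nonnegative, continuous or computable. The following lemma is our only use of locality.

**Lemma 3.1.** *Let $v$ be a Galerkin solution for four admissible loads $f_0\pm f_1\pm f_2$. Put*

$$E^+:=\sum_\pm E\big(f_0\pm(f_1+f_2),v\big),\qquad E^-:=\sum_\pm E\big(f_0\pm(f_1-f_2),v\big).$$

*If a two-sided estimator has range less than $\operatorname{dist}(\operatorname{supp}f_1,\operatorname{supp}f_2)$, then*

$$(3.1)\qquad E^+\le C_*^2E^-.$$

*Proof.* On the set belonging to any one term, either $f_1$ or $f_2$ vanishes. There the unordered pairs $\{f_0\pm(f_1+f_2)\}$ and $\{f_0\pm(f_1-f_2)\}$ coincide. Hence the sum of $\eta$ over the first pair equals its sum over the second. Now apply (1.2). □

To bound $E^+$ from below, we use (2.2) with $w$ and $-w$ for the two loads and add:

$$(3.2)\qquad E^+\ge2\int_\Omega(f_1+f_2)w-\int_\Omega\Delta(\nabla v,\nabla w)\qquad\forall w\in W_0^{1,\infty}(\Omega).$$

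Our counterexamples live on $\Omega_L=(0,L)^d$, $L\in\mathbb N$, in suitably chosen Cartesian coordinates. Divide $\Omega_L$ into unit *cells*, and let $\mathcal T_L$ be their barycentric subdivision. If $y$ is measured from the centre of a cell, its simplices are

$$\{0\le\pm y_{\pi(1)}\le\dots\le\pm y_{\pi(d)}\le1/2\},$$

for all permutations $\pi$ and all choices of signs. The shape constant depends only on $d$.

The rescaling $v\mapsto v(L\,\cdot)/L$, $f\mapsto Lf(L\,\cdot)$ gives a problem on a unit cube and multiplies all energies by $L^{-d}$. A local two-sided estimator therefore induces a two-sided estimator on $\mathcal T_L$ of range

$$(3.3)\qquad \rho_L=o(L),$$

uniformly in $g\in\mathcal G$ and in the choice of coordinates.

**3.2. Piecewise constant loads.**

**Theorem 3.1.** *Let $k=1$ and let the loads be piecewise constant on the mesh. The following statements are equivalent, with constants $C$ depending only on $\mathcal G,d,\gamma$.*

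- (i) *There is $K$ such that every $g\in\mathcal G$ is $K$-q.u.c.*
- (ii) *One can choose $\sigma\in Q_f\cap RT_0$, with $\sigma|_T$ determined by $f$ and $v$ on $\omega(T)$, such that $E\le M(v,\sigma)\le CE$.*
- (iii) *$\inf\{M(v,\sigma)\mid\sigma\in Q_f\cap RT_0\}\le CE$.*
- (iv) *There is a local two-sided estimator.*

The proof needs two lemmas. The first is related to the characterization of q.u.c. functions by round sections in [18]. It requires neither smoothness nor strict convexity.

**Lemma 3.2.** *Let $N\ge1$ and suppose that $g$ is not $(5N+4)^2$-q.u.c. Then there are $a\in\mathbb R^d$, numbers $s,r>0$ and orthonormal vectors $n,e$ such that*

- (a) *the convex set $B=\{\xi\mid\Delta(a,\xi)\le s\}$ contains the ball $\{|\xi|\le r\}$ and the points $\pm Nre$;*
- (b) *the set $\{q\mid\Gamma(a,q)\le s\}$ contains a segment of length $s/(2r)$ parallel to $n$.*

*Proof.* Put $N'=5N+4$. Suppose that $\Delta(a,\xi)\le\Delta(a,N'\zeta)$ for all $a$ whenever $|\xi|=|\zeta|$. Dividing by $|\xi|^2$ and letting $|\xi|\to0$ along fixed directions would give (2.3) with $K=N'^2$. Hence there are $a,\xi,\zeta,s$ with $|\xi|=|\zeta|$ and

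$$0\le\Delta(a,N'\zeta)<s<\Delta(a,\xi).$$

The set $B$ is a closed convex symmetric neighbourhood of $0$. Let $r$ be the radius of the largest ball about $0$ that it contains. Then $r\le|\xi|$, so $\xi_0:=N'\zeta\in B$ has length at least $N'r$. There is also $\xi_1$ with $|\xi_1|=r$ and $\Delta(a,\xi_1)=s$.

Take $p\in\partial g(a)$ and put $G(x)=g(a+x)-g(a)-p\cdot x\ge0$. Then $\Delta(a,x)=G(x)+G(-x)$. After changing the sign of $\xi_1$ if necessary, $G(\xi_1)\ge s/2$. Convexity and nonnegativity give

$$G(t\xi_1)+s\ge ts/2\qquad\forall t\in\mathbb R.$$

By the Hahn–Banach theorem there is $q$ with $q\cdot\xi_1=s/2$ and $q\cdot x\le G(x)+s$ for all $x$. Thus $|q|\ge s/(2r)$, $\Gamma(a,p+q)\le s$ and $\Gamma(a,p)=0$. This proves (b) with $n=q/|q|$.

Since $G(\pm\xi_0)\le s$, we have $|q\cdot\xi_0|\le2s$, and so $|n\cdot\xi_0|\le4r$. The vector $\xi_0-(n\cdot\xi_0)n$ therefore belongs to $5B$ and has length at least $5Nr$. Its direction $e$ satisfies (a). □

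The second lemma turns this geometry into loads. Let

$$\Theta:=\cos2\pi(y_1-2y_2),$$

extended periodically from a cell to a smooth function on $\mathbb R^d$. A *cell load* is a $\mathbb Z^d$-periodic function $F_0$ with $|F_0|\le1$ such that, on each cell $Q$,

$$(3.4)\qquad \int_QF_0\,w=0\quad\forall w\in V^k,\qquad c_0:=\int_QF_0\Theta>0.$$

For $k=1$, a piecewise constant cell load is

$$(3.5)\qquad F_0=\operatorname{sign}\big(y_1y_2(y_1^2-y_2^2)\big).$$

Indeed, $F_0$ is odd under reflection in each of the hyperplanes $y_1=0$, $y_2=0$ and $y_1=\pm y_2$. Every vertex in $Q$ lies on one of them, and its hat function on $Q$ is even under that reflection. Direct integration gives

$$c_0=\frac4\pi\int_0^{1/2}\sin^3(2\pi t)\,dt=\frac8{3\pi^2}.$$

For every $k$ there is also a cell load that is smooth and compactly supported in each open cell. This holds because $\Theta|_Q$ does not belong to the finite-dimensional space $V^k|_Q$.

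**Lemma 3.3.** *Let $F_0$ be a cell load, $\ell\in\mathbb N$, and $L$ a multiple of $8\ell$. Suppose that the conclusion of Lemma 3.2 holds with $N\ge8L$. Put $\lambda=s/(4\sqrt5\,r\ell)$. Then, in suitable coordinates, there are loads $f_1,f_2$ on $\Omega_L$ with these properties:*

- *each equals $\lambda F_0$ on a nonempty union of cells and vanishes elsewhere;*
- *their supports are at distance at least $\ell$;*
- *$v=u_0=a\cdot x$ is a Galerkin solution for all four loads $\pm f_1\pm f_2$.*

*Moreover, with $f_0=0$ and constants $c,C>0$ depending only on $d$ and $c_0$,*

$$(3.6)\qquad E^-\le2sL^d,\qquad E^+\ge(cL/\ell-C)\,sL^d.$$

*Proof.* Choose coordinates in which

$$\sqrt5\,n=m:=(2,1,0,\dots,0),\qquad\sqrt5\,e=(1,-2,0,\dots,0).$$

Define the loads on all of $\mathbb R^d$. Let $f_1=\lambda F_0$ where $x_2\in(0,\ell)+4\ell\mathbb Z$, and $f_2=\lambda F_0$ where $x_2\in(2\ell,3\ell)+4\ell\mathbb Z$. Both vanish elsewhere. By (3.4) and Jensen's inequality, $a\cdot x$ is a Galerkin solution for each of the four loads.

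The function $f^-=f_1-f_2$ satisfies $f^-(x+2\ell m)=-f^-(x)$. Hence

$$b(x):=\frac12\int_0^{2\ell}f^-(x+tm)\,dt$$

satisfies $\operatorname{div}(bm)=-f^-$ and $|bm|\le\sqrt5\,\lambda\ell=s/(4r)$. Let $\bar q$ be the midpoint of the segment in Lemma 3.2(b). The fields $\bar q\pm bm\in Q_{\pm f^-}$ take values in that segment. So (2.1) gives the first bound.

For the second, put $\chi=\operatorname{dist}(\cdot,\partial\Omega_L)$ and $w=\frac r2\chi\Theta$. Then $\nabla w$ is the mean of $r\Theta\nabla\chi$ and $r\chi\nabla\Theta$. The first vector has length at most $r$. The second is parallel to $e$ and has length at most $\pi\sqrt5\,Lr\le Nr$. Hence $\nabla w\in B$, that is, $\Delta(a,\nabla w)\le s$.

On a cell $Q$ with centre $x_Q$,

$$\int_QF_0\Theta\chi\ge c_0\chi(x_Q)-\sqrt d.$$

Half of the cells in $[L/4,3L/4]^d$ carry a load, and $\chi\ge L/4$ there. Thus (3.2) yields

$$E^+\ge\lambda rL^d\big(2^{-d-3}c_0L-\sqrt d\big)-sL^d.$$

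Substituting the value of $\lambda$ completes the proof. □

*Proof of Theorem 3.1.* The implication (i) ⇒ (ii) is Theorem 2.1, since the oscillation vanishes. Statement (ii) implies both (iii) and (iv).

Suppose that (i) fails. Then, for every $N$, Lemma 3.2 applies to some $g\in\mathcal G$. We use the cell load (3.5).

By (3.3), we can make $L/\ell$ arbitrarily large while keeping $\rho_L<\ell$. With $N=8L$, the bounds (3.6) contradict (3.1). Hence (iv) fails.

To refute (iii), fix $\ell=1$ and $L=8$, let $N\ge64$, and take $f=f_1-f_2$. Then $E\le2\cdot8^ds$. For $p\in\partial g(a)$, testing the definition of $g^*$ at $a\pm Nre$ gives

$$\Gamma(a,q)\ge Nr\,|(q-p)\cdot e|-s.$$

On a simplex $T$ carrying a load, every $\sigma\in Q_f\cap RT_0$ has the form $\text{const}\pm\lambda x/d$. Therefore $\int_T|(\sigma-p)\cdot e|\ge c(d)\lambda$, and

$$M(v,\sigma)\ge(c'(d)N-1)s.$$

Since $N$ is arbitrary, (iii) fails. □

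*Remark 3.1.* If (i) fails, no oscillation term that vanishes for piecewise constant $f$ can restore (1.2)–(1.3). If (i) holds, Theorem 2.1 gives efficiency for all bounded $f$ up to such a term.

**3.3. General loads.** We now ask when oscillation terms can be dispensed with.

**Theorem 3.2.** *Fix $k\ge1$. The following statements are equivalent.*

- (i) *There is $\kappa$ such that each $g\in\mathcal G$ satisfies $\nu I\le g''\le\kappa\nu I$ in the sense of distributions, for some $\nu=\nu(g)>0$.*
- (ii) *There is a local two-sided estimator for all $f\in L^\infty(\Omega)$.*
- (iii) *There is a local two-sided estimator for all $f\in C_c^\infty(\Omega)$.*

*Proof.* Assume (i). Identity (2.17), with $\mathcal R(w)=\int(fw-A(\nabla v)\cdot\nabla w)$, holds for every $k$. It gives

$$\frac1{2\kappa\nu}\|\mathcal R\|_{H^{-1}(\Omega)}^2\le E\le\frac1{2\nu}\|\mathcal R\|_{H^{-1}(\Omega)}^2.$$

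For a functional vanishing on $V_0^1$, this squared norm is equivalent to the sum of its squared $H^{-1}$ norms on the vertex stars, with constants depending only on $d$ and $\gamma$ [4, 19]. This proves (ii), which implies (iii).

Now assume (iii), and suppose that (i) fails. We will build a Galerkin solution whose Hessian field $g''(\nabla v)$ has large contrast in a prescribed pattern.

*Step 1. Two kinds of cells.* Apply Lemma 3.3 with a smooth cell load. As in the preceding proof, (3.1) shows that all $g\in\mathcal G$ are $K$-q.u.c. for one $K$.

We use the following facts about the quasiconformal map $A$; see [14] and [17, Chapters 14–15]. It belongs to $W^{1,d}_{\rm loc}$. Almost every point is *regular*, meaning that $A$ is differentiable there and $g''$ is positive definite with eigenvalue ratio at most $K$. Finally, the Jacobian of $A$ is an $A_\infty$ weight. Explicitly, put

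$$\Lambda=(\det g'')^{1/d},\qquad\mu(a,t)^d=\frac1{|B(a,t)|}\int_{B(a,t)}\Lambda^d.$$

Then the mean of $\Lambda^{-\alpha}$ on the ball $B(a,t)$ is at most $C\mu(a,t)^{-\alpha}$, where $\alpha>0$ and $C$ depend only on $d$ and $K$.

By Chebyshev's inequality, $\Lambda\simeq\mu(a,t)$ outside any prescribed small fraction of $B(a,t)$. This has two consequences.

First, $\mu(a,t)\simeq\mu(b,t)$ for $t=|a-b|$, because the two balls overlap in a fixed fraction of their volume.

Second, there are an orthonormal basis $(e_i)$ and $t'\in(0,t)$ such that all points $a\pm t'e_i$ are regular and

$$(3.7)\qquad \Lambda(a\pm t'e_i)\simeq\mu(a,t).$$

To see this, choose the basis by Haar measure and $t'$ independently with density proportional to $t'^{\,d-1}$. Each of the $2d$ points is then uniformly distributed in the ball.

Suppose that $\Lambda(a)$ and $\mu(a,t)$ were uniformly comparable for all $g\in\mathcal G$, all regular $a$ and all $t$. The first consequence would then give (i). Hence, for every $\delta\in(0,1)$, there are $g$, a regular point $a$ and $t>0$ with

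$$(3.8)\qquad \Lambda(a)/\mu(a,t)\notin[\delta,1/\delta].$$

Use the basis in (3.7) as coordinate basis. On each cell $Q$ we may independently choose

$$v=a\cdot x\qquad\text{or}\qquad v=a\cdot x+t'\operatorname{dist}(x,\partial Q).$$

The result lies in $V^1$ and has boundary values $u_0=a\cdot x$. Its gradient is $a$ on cells of the first kind and takes the values $a\pm t'e_i$ on cells of the second kind.

Let $W$ be any union of cells and put $\nu=\max\{\Lambda(a),\mu(a,t)\}$. By (3.7) and (3.8), we can choose $v$ so that $H:=g''(\nabla v)$ satisfies

$$(3.9)\qquad c\nu I\le H\le C\nu I\ \text{ in }W,\qquad0<H\le C\delta\nu I\ \text{ outside }W,$$

with $c,C$ depending only on $d$ and $K$.

*Step 2. The geometry.* Fix $L\ge8$ with $\rho_L<L-6$. Let $P=[1,2]^{d-2}$, this factor being absent for $d=2$. Take $W=W^+\cup W^-$, where

$$W^+=[2,L-2]\times[2,3]\times P,$$

$$W^-=\Big(\big([1,2]\cup[L-2,L-1]\big)\times[3,4]\ \cup\ [1,L-1]\times[4,5]\Big)\times P.$$

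Both sets have connected interiors and lie compactly in $\Omega_L$. They meet only in

$$Z=\{(2,3),(L-2,3)\}\times P,$$

which has codimension two.

Let $z_1=(2,3,1,\dots,1)$ and $z_2=(L-2,3,1,\dots,1)$. Choose simplices $T_i^\pm\subset W^\pm$ with vertex $z_i$. Choose $\zeta_i^\pm\in C_c^\infty(\operatorname{int}T_i^\pm)$ such that $\int\zeta_i^\pm\pi=\pi(z_i)$ for every polynomial $\pi$ of degree at most $k$. The functions

$$\hat f_i:=\zeta_i^+-\zeta_i^-$$

are orthogonal to $V^k$. Their supports are at distance at least $L-6$.

On the interior of each of $W^\pm$, the function $\hat f_1-\hat f_2$ has compact support and mean zero. Hence there is a smooth field $\tau$, supported in $W$, with

$$\operatorname{div}\tau=-(\hat f_1-\hat f_2).$$

For every $\beta>0$ there is also $w\in W_0^{1,\infty}(\Omega_L)$ with

$$(3.10)\qquad \int(\hat f_1+\hat f_2)w=2,\qquad\int_W|\nabla w|^2\le\beta.$$

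Indeed, set $w=0$ on $W^-\cup\partial\Omega_L$. On $W^+$, let $w=0$ where $\operatorname{dist}(x,Z)\le\varrho^2$ and $w=1$ where $\operatorname{dist}(x,Z)\ge\varrho$. In between, interpolate linearly in $\log\operatorname{dist}(x,Z)$. The Dirichlet integral over $W$ is $O(1/|\log\varrho|)$. For small $\varrho$, any Lipschitz extension satisfies (3.10).

In the chosen coordinates, none of $L,\hat f_i,\tau,w$ depends on $\delta$ or $g$.

*Step 3. The loads.* Take $g$ and $v$ as in (3.9). For each simplex choose $\chi_T\in C_c^\infty(\operatorname{int}T)$ such that $\chi_T-1$ is orthogonal on $T$ to polynomials of degree at most $k$. These functions can be made to tend to $1$ boundedly almost everywhere. For this, take cutoffs tending to $1$ and correct their moments by a fixed nonnegative bump times a polynomial.

Put

$$S=\sum_TA(\nabla v|_T)\chi_T,\qquad f_0=-\operatorname{div}S,\qquad f_i=\varepsilon\hat f_i\quad(i=1,2).$$

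The four loads $f_0\pm f_1\pm f_2$ belong to $C_c^\infty(\Omega_L)$. For each of them the residual of $v$ vanishes on $V_0^k$, so $v$ is the Galerkin solution.

Bound $E^-$ by (2.1) with the fields $S\pm\varepsilon\tau$. Bound $E^+$ by (3.2) with the function $\varepsilon\lambda w$, where $\lambda>0$. Insert both bounds in (3.1) and let $\chi_T\to1$. We obtain

$$4\varepsilon^2\lambda-\int\Delta(\nabla v,\varepsilon\lambda\nabla w)\le C_*^2\sum_\pm\int\Gamma\big(\nabla v,A(\nabla v)\pm\varepsilon\tau\big).$$

The gradient of $v$ takes finitely many values, all regular. At their images under $A$, the map $\nabla g^*=A^{-1}$ is differentiable with derivative $H^{-1}$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ therefore gives

$$4\lambda-\lambda^2\int H\nabla w\cdot\nabla w\le C_*^2\int H^{-1}\tau\cdot\tau.$$

Maximize over $\lambda$ and use (3.9) and (3.10). The factor $\nu$ cancels, leaving

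$$1\le C(d,K)\,C_*^2\,\|\tau\|_{L^2}^2\big(\beta+\delta\|\nabla w\|_{L^2}^2\big).$$

This is false if we first choose $\beta$ small, which fixes $w$, and then choose $\delta$ small. Hence (i) holds. □

*Remark 3.2.* Coefficient patterns whose large values meet in codimension two are a known obstacle for linear interface problems; see [3] and the impossibility theorem [20]. Here the integrand has no dependence on $x$. Step 1 shows that a q.u.c. integrand generates such patterns through its own Galerkin solutions unless $\nabla g$ is bi-Lipschitz.

## 4. EXAMPLES

**4.1. Example 1.** Let $g(\xi)=\phi(|\xi|)$ be an integrand with $\phi\in C^2(0,\infty)$. At $|\xi|=t$ the Hessian has eigenvalues $\phi''(t)$ and $\phi'(t)/t$. Thus (2.3) requires $t\phi''(t)$ to be comparable with $\phi'(t)$. The structural hypothesis of [11] is therefore necessary.

The integrand $|\xi|^p/p$, $1<p<\infty$, is q.u.c. with $K=\max\{p-1,1/(p-1)\}$. For $p\ne2$ it violates Theorem 3.2(i). Hence the equivalence of [19] has no local analogue for the energy error of the $p$-Laplacian, for any degree $k$.

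**4.2. Example 2.** Condition (2.3) is preserved by sums and translations. Theorem 2.1 therefore covers finite sums

$$g(\xi)=\sum_ic_i|B_i(\xi-a_i)|^{p_i},\qquad c_i>0,\quad p_i>1,\quad\det B_i\ne0.$$

Its constants are controlled by $d$, $\gamma$, the exponents and the condition numbers of the $B_i$. They do not depend on the weights, the centres or the number of terms.

**4.3. Example 3.** None of the following integrands is q.u.c.:

$$\sum_i|\xi_i|^p\ \ (1<p\ne2),\qquad\tfrac12|\xi|^2+|\xi|,\qquad e^{|\xi|^2},\qquad|\xi|\log(1+|\xi|).$$

The second is not differentiable, and the others have unbounded eigenvalue ratio. By Lemma 2.1, integrands that are not strictly convex, such as convexified double wells, are excluded as well. None of them admits a local two-sided estimator, even for linear elements and piecewise constant loads.

The same holds for

$$g(\xi)=\tfrac12|\xi|^2+(|\xi|-1)_+^{3/2},$$

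whose eigenvalue ratio blows up as $|\xi|\downarrow1$. This integrand is $C^1$, is uniformly convex, has quadratic growth, and belongs to the class of [22, Example 3]. So uniform convexity does not ensure that efficient local estimation is possible.

**4.4. Example 4.** Fix $1<p\ne2$. For $0<\varepsilon<1$, define radial integrands by

$$\phi_\varepsilon'(t)=t\,\big(\min\{\max\{t,\varepsilon\},1/\varepsilon\}\big)^{p-2}.$$

Each has a bi-Lipschitz gradient. The family is uniformly q.u.c. but has no common $\kappa$. For linear elements, local estimation can therefore be robust in $\varepsilon$ for piecewise constant loads, but not for all smooth loads.

For the family $\frac12|\xi|^2+(\varepsilon^2+|\xi|^2)^{1/2}$, robustness fails already for piecewise constant loads. A common $K$ would pass to the limit $\varepsilon\to0$, contradicting Example 3.

## 5. CONNECTION WITH OTHER METHODS

In Sections 5.1 and 5.2, $g$ is $K$-q.u.c. and $k=1$.

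**5.1. Residual estimates and gradient averaging.** By Theorem 2.1, the residual estimator $\sum_Tr_T$ is reliable, and efficient up to oscillation. For a piecewise affine field $y$ with continuous normal components, define

$$\widetilde M_T(y):=\int_T\Big(\Gamma(\nabla v,y)+\psi_T(h_T|f+\operatorname{div}y|)\Big).$$

The two terms correspond to the duality and residual parts of the modified majorant in [22].

**Proposition 5.1.** *For every such field, $r_T\lesssim\sum_{T'\in\omega(T)}\widetilde M_{T'}(y)$. If $y\in(V^1)^d$ is obtained by averaging the adjacent values of $A(\nabla v)$ at each vertex, then also $\widetilde M_T(y)\lesssim r(\omega(T))$.*

*Proof.* Put $m_T=\|y-A(a_T)\|_{L^\infty(T)}$. Equivalence of norms on affine fields, Jensen's inequality and (2.7) give

$$(5.1)\qquad \int_T\Gamma(\nabla v,y)\simeq|T|\psi_T(m_T).$$

Moreover, $h_T|\operatorname{div}y|\lesssim m_T$ and $|j_F|\le2\max\{m_T,m_{T'}\}$. With (2.11), this proves the first assertion.

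For the averaged field, (2.11) bounds $m_T$ by a constant times the largest $|j_F|$ in $\omega(T)$. The second assertion then follows from (2.12). □

**5.2. Adaptive refinement.** Let $f$ be piecewise constant on an initial mesh $\mathcal T_0$, and let $u_0\in V^1(\mathcal T_0)$. We use newest vertex bisection with the initial labelling condition of [25]. Three of its properties are needed [8, 25]:

- The refinements are uniformly shape regular.
- Two conforming refinements $\mathcal T,\mathcal T'$ have a common one with at most $\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$ elements.
- The total number of elements added, including those needed for conformity, is at most a constant times the number of bisections requested.

Fix $\beta\in(0,1)$ and $n\in\mathbb N$. On $\mathcal T_j$, compute the Galerkin solution $v_j$ and the indicators $M_T$ of Theorem 2.1. Choose a set $\mathcal M_j$ of least cardinality with

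$$M(\mathcal M_j)\ge\beta M(\mathcal T_j).$$

Subdivide every element of $\omega^2(\mathcal M_j)$ by $n$ generations of bisection and restore conformity. This defines $\mathcal T_{j+1}$. Put $e_j=J(v_j)-J(u)$.

**Theorem 5.1.** *Let $n$ be sufficiently large, depending on $\mathcal T_0$. Then*

$$e_{j+1}\le(1-c\beta)e_j,\qquad c=c(K,\mathcal T_0)>0.$$

*Suppose also that $\beta\le\beta_0(K,\mathcal T_0)$, where $\beta_0>0$ is sufficiently small. Let $s,N>0$ be such that, for every $\varepsilon>0$, some conforming refinement of $\mathcal T_0$ with at most $N\varepsilon^{-1/s}$ additional elements has energy error at most $\varepsilon$. Then, as long as $e_j>0$,*

$$\#\mathcal T_j-\#\mathcal T_0\le C(K,\mathcal T_0,n,\beta,s)\,N\,e_j^{-1/s}.$$

*Proof.* We follow the scheme of [21, 24], used for the $p$-Laplacian in [2, 11].

Consider the bubbles used in (2.18)–(2.19) to estimate $r_T$ for $T\in\omega(\mathcal M_j)$. Replace them by their nodal interpolants on $\mathcal T_{j+1}$. For large $n$ these still satisfy (2.16), with supports in the same sets. Therefore

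$$\beta e_j\le M(\mathcal M_j)\lesssim\sum_b\mathcal E(b).$$

At most $d+2$ bubbles are nonzero on any element of $\mathcal T_j$. By (2.17) and convexity, arbitrary multiples $w_b$ of the bubbles satisfy

$$J(v_j)-J\Big(v_j+\frac1{d+2}\sum_bw_b\Big)\ge\frac1{d+2}\sum_b\big(J(v_j)-J(v_j+w_b)\big).$$

Hence $\sum_b\mathcal E(b)\le(d+2)(e_j-e_{j+1})$, which proves the contraction.

Now let $v'$ be the Galerkin solution on a refinement of $\mathcal T_j$, and let $\mathcal S\subset\mathcal T_j$ be the set of refined elements. Put $w=v'-v_j$. Let $Iw\in V_0^1(\mathcal T_j)$ be its Scott–Zhang interpolant [23]. It equals $w$ outside $\omega(\mathcal S)$, and

$$\int_T|\nabla Iw|\lesssim\sum_{T'\in\omega(T)}\int_{T'}|\nabla w|.$$

With $m_T=\|\sigma-A(a_T)\|_{L^\infty(T)}$, Galerkin orthogonality gives

$$\mathcal R(w)=\int(\sigma-A(\nabla v_j))\cdot\nabla(w-Iw)\lesssim\sum_{T\in\omega(\mathcal S)}\ \sum_{T'\in\omega(T)}m_T\int_{T'}|\nabla w|.$$

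By (2.6), $mt\le\epsilon\varphi_{T'}(t)+C_\epsilon\psi_{T'}(m)$ for every $\epsilon>0$. For small $\epsilon$, the terms containing $\varphi_{T'}$ are absorbed by the last integral in (2.17). Then (2.12), (5.1), Theorem 2.1 and Proposition 5.1 with $y=\sigma$ yield

$$(5.2)\qquad J(v_j)-J(v')\lesssim r(\omega^2(\mathcal S))\lesssim M(\omega^3(\mathcal S)).$$

Apply this to the common refinement of $\mathcal T_j$ and the mesh provided by the hypothesis for $\varepsilon=e_j/2$. Then

$$\#\mathcal S\le N(e_j/2)^{-1/s},\qquad J(v_j)-J(v')\ge e_j/2\gtrsim M(\mathcal T_j).$$

For $\beta\le\beta_0$, (5.2) shows that $\omega^3(\mathcal S)$ satisfies the marking criterion. Thus $\#\mathcal M_j\le CNe_j^{-1/s}$. Summing these bounds over the preceding steps and using the contraction completes the proof. □

**5.3. Concluding remarks.** For linear elements and piecewise constant loads, methods (A)–(C) have the same range of validity. If $\nabla g$ is quasiconformal, each of them gives a local estimator equivalent to the energy error. Otherwise no local estimator is equivalent to it.

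The negative results concern the energy error and constants that are uniform in the data and the shape-regular mesh. They do not exclude solution-dependent constants, other error measures, meshes fitted to the anisotropy of $g''$, or nonlocal estimators. We have not classified higher-order elements with loads restricted to piecewise polynomials; for related work on local estimators with general data and on averaging, see [9] and [6].
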